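# THE EXPECTED VALUE OF PERFECT INFORMATION AS AN INTEGRAL OF MARGINAL VALUES IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper differentiates the value of a continuous time stochastic control problem with respect to the times at which information arrives. The problems have a finite horizon, a compact action set, uncontrolled noise coefficients and no state constraints. Their data are twice differentiable in the state and satisfy moment bounds. The filtration is general, on a separable probability space, and neither concavity nor a Markov property is assumed.

For all such problems the *expected value of perfect information* (EVPI) is the time integral of a Jensen gap of the Hamiltonian. If the Hamiltonian is twice continuously differentiable, the derivative of the value along any Lipschitz family of arrival times is given almost everywhere, at every optimal policy, by an Itô correction of the Hamiltonian. This yields a marginal value supermartingale. The integral which Dempster (1981) conjectured to be the EVPI turns out to be the marginal value of look-ahead. His formula fails as stated, but for these smooth Hamiltonians it holds after one further integration, provided optimal policies exist. For nonsmooth Hamiltonians an energy identity takes its place when the controlled terms are smooth in time.

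## CONTENTS

1. Introduction
2. The control problem under a schedule of information
3. Prices and nearly optimal policies
4. The marginal expected value of perfect information
5. The marginal value supermartingale
6. Nonsmooth Hamiltonians and the energy identity
7. Possible extensions

## 1. INTRODUCTION

This paper determines what it is worth to a controller to receive information slightly earlier, and recovers the full value of information by integration. Consider the problem

$$\text{(CP)}\qquad \sup_u\ J(u):=E\Big[\int_0^T\ell(t,y_t,u_t)\,dt+g(y_T)\Big]\qquad\text{s.t.}\quad \dot y_t=f(t,y_t,u_t),\quad u_t\in U .$$

The data are random and adapted to a filtration $(\Sigma_s)$, and need only be measurable in $t$. Drift control of diffusions and jump diffusions takes this form after a change of coordinates (§2).

A *schedule* $r$ specifies the time $r(s)\le s$ at which the controller learns $\Sigma_s$. Write $V(r)$ for the resulting value. The schedule $r(s)=s$ gives the *nonanticipative* problem and $r=0$ gives *perfect information*. The difference of their values is the EVPI. Between them lies the *look-ahead* schedule $(s-\delta)^+$, whose value we call $v(\delta)$.

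Dempster (1981), building on Rockafellar and Wets (1976), interpreted the multiplier $\rho$ of the discrete time nonanticipativity constraints as a marginal EVPI and argued that it is a supermartingale. He asked for a corresponding theory for systems driven by semimartingales. He also conjectured, in his equation (5.1), that the full EVPI process is

$$\sigma_t=\int_t^T\rho_s\cdot\dot x_s\,ds\tag{1.1}$$

for a suitable derivative $\dot x$ of the optimal decision.

No formula involving only the nonanticipative solution and its multiplier can be correct (Example 3.3). Under the standing assumptions of §2 we prove the following instead. Here $H$ is the maximized Hamiltonian and $p$ is the costate.

* If perfect information arrives at time $\theta$, the value of advancing it is, for a.e. $\theta$, the expected Jensen gap of $H$ between $p_\theta$ and $E[p_\theta|\Sigma_\theta]$. The EVPI is the integral of this gap over $\theta$. No further assumption is needed, since maximizing sequences may replace optimal policies (Theorem 4.1).
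* If $H$ is $C^2$ in state and costate, with polynomial bounds, then $V$ is Lipschitz. Along any Lipschitz path of schedules, for a.e. $\theta$ and every optimal policy,
$$\frac{d}{d\theta}V(r_\theta)=-E\int\partial_\theta r_\theta(s)\,d\Lambda_s .\tag{1.2}$$
The increasing process $\Lambda$ is the Itô correction of $H$ along the martingale part of the costate. This is the main result (Theorem 5.2). It identifies the expected integral in (1.1) with $v'(\delta)$ (Proposition 5.4).
* If $f_y$ is bounded and the terms containing the control are smooth in time, $H$ may be nonsmooth. For a.e. $\delta$ and every optimal policy, $v'(\delta)$ is then the expected failure of energy conservation (Theorem 6.1).

Multipliers for nonanticipativity in continuous time were studied by Back and Pliska (1987), Davis, Dempster and Elliott (1991) and Davis and Burstein (1992). The last paper also gives a partial differential equation for the EVPI of a Markov diffusion, under conditions ensuring a global smooth solution of the pathwise Hamilton–Jacobi equation. The duality theories of Rogers (2007), Brown, Smith and Sun (2010) and Diehl, Friz and Gassiat (2017) construct penalties which cancel the gain from anticipation. The gain itself has been computed in explicitly solvable models (Davis, 1989; Millner and Heyen, 2021; Bank, Dolinsky and Rásonyi, 2022).

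The closest setting to ours is that of Bank and Bielert (2025). For Brownian noise and a fixed schedule, they characterize a sufficiently regular value functional by a path-dependent Hamilton–Jacobi–Bellman equation. Here the schedule varies, and no regularity of a value functional is assumed.

Several ideas below are classical. The final step of each theorem is the envelope argument (*cf.* Milgrom and Segal, 2002). Theorem 4.1 is a stochastic relative of the Hamiltonian matching condition at a switching time (Tomiyama, 1985), and §6 uses the inner variations behind the Erdmann condition. Integration along increasing information recalls Guo, Shamai and Verdú (2005). The essential new estimate is Lemma 5.1. It shows that when a continuum of news is advanced, the decision revisions made at different times do not interact to first order.

## 2. THE CONTROL PROBLEM UNDER A SCHEDULE OF INFORMATION

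Let $(\Omega,\Sigma,P)$ be a probability space with separable $L^2$. Let $(\Sigma_s)_{0\le s\le T}$ be a complete right continuous filtration with $\Sigma_T=\Sigma$, and let $U$ be a compact metric space.

A *schedule* is a nondecreasing left continuous function $r$ on $[0,T]$ with $0\le r(s)\le s$. Schedules form a convex set. We write $\|\cdot\|$ for the supremum norm in time and $\|\cdot\|_k$ for the norm of $L^k(P)$. The function $\tau(t):=\max\{s:r(s)\le t\}$ is right continuous, satisfies $\tau(t)\ge t$ on $[0,T]$, and

$$s\le\tau(t)\iff r(s)\le t.\tag{2.1}$$

A *policy for $r$* is a $U$-valued process which is progressive for $(\Sigma_{\tau(t)})$. The value $V(r)$ is the supremum of $J$ over these policies.

The following assumptions hold throughout, for some $m\ge0$ and some random variable $\Gamma$ with finite moments of all orders.

**(A1)** The initial state $y_0\in\mathbb R^n$ is $\Sigma_0$-measurable and $|y_0|\le\Gamma$. For fixed $(y,a)$, $f$ and $\ell$ are progressive and $g$ is measurable. These functions and their first two $y$-derivatives are continuous in $(y,a)$ and bounded by $\Gamma(1+|y|)^m$.

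**(A2)** For every measurable control path and all $t\le t'$, the solution map $y_t\mapsto y_{t'}$ is defined on $\mathbb R^n$ and is $\Gamma$-Lipschitz.

Suppose $y'$ is the state under a control $u'$, and $y$ is a path from $y_0$ with $\dot y=f(t,y,u')-w$. Nonlinear variation of constants and (A2) give

$$\|y'-y\|\le\Gamma\int_0^T|w_t|\,dt.\tag{2.2}$$

To see that the systems proposed by Dempster are included, consider the Marcus (1981) equation

$$dX_t=b(t,X_t,u_t)\,dt+\varsigma(X_t)\diamond d\xi_t ,$$

which is a Stratonovich equation when $\xi$ is continuous. Let $b$ and the rewards satisfy (A1) with $m=0$ and constant $\Gamma$. Let $\varsigma$ and all its derivatives be bounded, and let $\psi_t$ be the flow of the equation without drift. Following Sussmann (1978) and Davis and Burstein (1992), define the solution for a possibly anticipative control by $X_t=\psi_t(y_t)$, where

$$f(t,y,a):=(\nabla\psi_t(y))^{-1}b(t,\psi_t(y),a).$$

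The rewards are composed with $\psi_t$. For additive noise $\psi_t(y)=y+\xi_t$, and (A1)–(A2) hold for *any* progressive process $\xi$. For multiplicative noise we have the following, which includes all Lévy processes with bounded jumps.

**Proposition: 2.1.** *Let $\xi=M+A$ have bounded jumps, where $M$ is a square integrable martingale, $A$ is adapted, and $A$ and $\langle M\rangle$ are Lipschitz in time with a deterministic constant. Then (A1) and (A2) hold.*

■ We use two published results. First, the Marcus flow is the flow of the rough differential equation driven by the canonical lift $\boldsymbol\xi$, with jumps filled by chords; moreover the squared homogeneous $5/2$-variation of a lifted martingale has expectation at most $C\,E\operatorname{tr}[M]$ (Chevyrev and Friz, 2019, §4). Second, on an interval where this variation is bounded by a constant, the derivatives of orders one to three of the flow and its inverse are bounded by a constant, uniformly in space (Friz and Victoir, 2010, Proposition 11.11).

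Use a greedy partition, as in Cass, Litterer and Lyons (2013). Put $T_0=0$, and let $T_{j+1}$ be the infimum of the times $t$ at which the variation of $\boldsymbol\xi$ on $[T_j,t]$ exceeds 1. The first result and Chebyshev's inequality give $P(T_{j+1}-T_j\le\eta\mid\Sigma_{T_j})\le C\eta$ for $\eta\le1$. Hence for every $c>0$

$$P(T_j\le T)\le e^{cT}(C\eta+e^{-c\eta})^j .$$

Choosing $\eta$ small and then $c$ large shows that the number $L$ of intervals has all exponential moments.

Since the jumps are bounded, the second result applies on each closed interval. There the controlled $X$-flow is $C$-Lipschitz, as is seen by transforming with the driftless flow started at $T_j$ and using Gronwall's inequality. Composition gives (A1)–(A2) with $\Gamma=C^L$ for a larger $C$. ■

## 3. PRICES AND NEARLY OPTIMAL POLICIES

Below, $K$ denotes a random variable with all moments finite and $C$ a constant. Both may change from line to line. They depend only on the data, and never on schedules or policies. Define

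$$h(t,y,p,a):=p\cdot f(t,y,a)+\ell(t,y,a),\qquad H(t,y,p):=\max_{a\in U}h(t,y,p,a).$$

Fix a maximizer $\alpha(t,y,p)$ which is jointly progressive in $(t,\omega)$ and Borel in $(y,p)$. The argument $t$ will sometimes be omitted.

Let $u$ be any policy for $r$, with state $y$. Applying (2.2) to the constant path gives $|y|\le K$. Solve pathwise

$$-\dot{\hat p}=h_y(t,y,\hat p,u),\qquad \hat p_T=\nabla g(y_T).$$

This is the gradient of the remaining reward with the control path frozen, so $|\hat p|\le K$ by (A2). The *costate* $p$ is the optional projection of $\hat p$ on $(\Sigma_{\tau(t)})$. Put

$$Q_t:=\int_0^th_y(t',y,p,u)\,dt',\qquad N_s:=E[\nabla g(y_T)+Q_T\mid\Sigma_s],\qquad q_t:=N_T-Q_t ,$$

with $N$ càdlàg. We call $N$ the *price martingale* of $u$. Since $h_y$ is affine in $p$ with adapted coefficients,

$$p_t=N_{\tau(t)}-Q_t .$$

By Doob's inequality, $|\dot y|,|p|,|\dot Q|,|N|\le K$. In particular there is a random closed ball $\mathbb B\subset\mathbb R^{2n}$ of radius $K$ which contains every point $(y_t,N_s-Q_{t'})$, for all policies and all $t,t',s$.

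Now let $u'$ be a policy for a second schedule $r'$, with corresponding $\tau'$ and state $y'$. Keeping the $N$ and $Q$ of $u$, write

$$e:=y'-y,\qquad z_t:=N_{\tau'(t)}-N_{\tau(t)},\qquad p':=p+z,\qquad w_t:=f(t,y_t,u'_t)-f(t,y_t,u_t).$$

Let $K'$ be a bound for $|f_y|$ on $\mathbb B$. From (2.2) and Gronwall's inequality,

$$\|e\|\le\Gamma\int_0^T|w|\,dt,\qquad \|e\|\le \exp(K'T)\sup_t\Big|\int_0^tw\Big| .\tag{3.1}$$

**Lemma: 3.1.** *Each of*

$$E\int_0^T[h(y,p',u')-h(y,p,u)]\,dt,\tag{3.2}$$

$$E\int_0^T[h(y,q,u')-h(y,q,u)]\,dt\tag{3.3}$$

*differs from $J(u')-J(u)$ by at most*

$$\mathcal R:=E\Big[K\|e\|\Big(\|e\|+\int_0^T\big(|z|+|h_y(y,p,u')-h_y(y,p,u)|\big)dt\Big)\Big].$$

■ Expand $g$ about $y_T$ and integrate $q_T\cdot e_T$ by parts, using $q_T=\nabla g(y_T)$. Up to an error $E[K\|e\|^2]$, the difference $J(u')-J(u)$ equals

$$E\int_0^T[h(y',q,u')-h(y,q,u)-h_y(y,p,u)\cdot e]\,dt .$$

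Conditioning replaces $q$ by $p'$ in the first term and by $p$ in the second. Expanding the first term in $y'-y$ gives (3.2). Finally, (3.3) minus (3.2) equals

$$E\int_0^T(N_{\tau\vee\tau'}-N_{\tau'})\cdot[f(y,u')-f(y',u')]\,dt,$$

whose modulus is at most $E[K\|e\|\int|z|\,dt]$. ■

Measure the defect in the maximum principle by

$$d_t:=H(t,y_t,p_t)-h(t,y_t,p_t,u_t),\qquad D(u):=\Big(\int_0^Td_t\,dt\Big)^{1/2}.$$

**Lemma: 3.2.** *Along every maximizing sequence $\|D\|_8\to0$. In particular $D=0$ for an optimal policy.*

■ Divide $[0,T]$ into $k$ equal intervals. On one of them $E\int d_t\,dt\ge ED^2/k$. Replace $u$ there by $\alpha(t,y_t,p_t)$. Then $z=0$ and $\mathcal R\le C/k^2$, so

$$ED^2\le k\,(V(r)-J(u))+C/k .$$

Hence $ED^2\to0$ along the sequence. Since $D\le K$, the result follows. ■

Take the velocity $x:=\dot y$ as the *decision*, and put

$$\rho_t:=q_t-p_t=N_T-N_{\tau(t)} .$$

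Then $E[\rho_t|\Sigma_{\tau(t)}]=0$. By Lemma 3.2, an optimal policy satisfies in each scenario the deterministic Pontryagin conditions for the running reward $\ell-\rho\cdot x$, with costate $q$. Thus $\rho$ is the *multiplier of the information constraint*.

**Example: 3.3.** Let $T=1$ and $U=[-1,1]$. Let $\Sigma_s$ be trivial for $s<1$, and let $\Sigma_1$ be generated by a fair sign $\xi$. For $k\ge0$ take

$$y_0=0,\qquad f=a,\qquad \ell=-a^2/2,\qquad g=\xi y-ky^2/2 .$$

With look-ahead $\delta$ it is optimal to wait until $1-\delta$ and then use $u=p=\xi/(1+k\delta)$. Hence $v(\delta)=\delta/(2+2k\delta)$, and the EVPI is $1/(2+2k)$. But the nonanticipative solution is $x=y=0$, with $\rho_t=\xi$ for $t<1$, whatever $k$ may be. No definition of $\dot x$ in terms of this solution can therefore make (1.1) true.

Nor can the multiplier be chosen nonanticipative, as the analogue of Lemma 4.1 of Dempster (1981) would require. Such a multiplier annihilates $x_t-E[x_t|\Sigma_t]$, and concavity would then force the EVPI to vanish. A different, scalar, process has the supermartingale property (§5).

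## 4. THE MARGINAL EXPECTED VALUE OF PERFECT INFORMATION

Under the schedule $s\wedge\theta$, the controller is nonanticipative before time $\theta$ and perfectly informed afterwards. Let $W(\theta)$ be its value. For a policy $u$ for this schedule define

$$G_\theta(u):=H(\theta,y_\theta,p_\theta)-H\big(\theta,y_\theta,E[p_\theta|\Sigma_\theta]\big).$$

Since $H$ is convex in $p$, we have $E[G_\theta|\Sigma_\theta]\ge0$.

**Theorem: 4.1.** *Under (A1)–(A2), $W$ is Lipschitz. For a.e. $\theta$ and every maximizing sequence $(u^{\theta,j})_j$ for $W(\theta)$, we have $-W'(\theta)=\lim_jEG_\theta(u^{\theta,j})$. Consequently*

$$\mathrm{EVPI}=\int_0^T\lim_jEG_\theta(u^{\theta,j})\,d\theta .$$

■ Let $u$ be any policy for $s\wedge\theta$. Then $y_\theta$ and $Q_\theta$ are $\Sigma_\theta$-measurable, $p_\theta=q_\theta$, and $\bar p:=E[p_\theta|\Sigma_\theta]=N_\theta-Q_\theta$.

We alter $u$ on one interval of length $\varepsilon$ adjacent to $\theta$, outside which $z=0$. Then $\mathcal R\le C\varepsilon^2$. With a further error $C\varepsilon^2$ we may replace $(y_t,q_t)$ by $(y_\theta,p_\theta)$ in (3.3).

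To advance the information, use $u'_t=\alpha(t,y_\theta,p_\theta)$ on $[\theta-\varepsilon,\theta)$. On this interval $Eh(t,y_\theta,p_\theta,u_t)\le EH(t,y_\theta,\bar p)$, by conditioning on $\Sigma_\theta$. Therefore

$$W(\theta-\varepsilon)\ge J(u)+E\int_{\theta-\varepsilon}^\theta[H(t,y_\theta,p_\theta)-H(t,y_\theta,\bar p)]\,dt-C\varepsilon^2 .$$

To delay it, use $u'_t=\alpha(t,y_\theta,N_t-Q_\theta)$ on $[\theta,\theta+\varepsilon)$. Conditioning on $\Sigma_t$ gives

$$W(\theta+\varepsilon)\ge J(u)-E\int_\theta^{\theta+\varepsilon}[H(t,y_\theta,p_\theta)-H(t,y_\theta,N_t-Q_\theta)]\,dt-C\varepsilon^2 .$$

Since $W$ is nonincreasing, this shows that it is Lipschitz.

Apply Lebesgue's differentiation theorem in $C(\mathbb B)$, followed by Fubini's theorem and dominated convergence. For a.e. $\theta$,

$$E\int_{\theta-\varepsilon}^{\theta+\varepsilon}\sup_{\mathbb B}|H(t,\cdot)-H(\theta,\cdot)|\,dt=o(\varepsilon).$$

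At such a $\theta$ replace $H(t,\cdot)$ by $H(\theta,\cdot)$ in both inequalities. Jensen's inequality gives $EH(\theta,y_\theta,N_t-Q_\theta)\ge EH(\theta,y_\theta,\bar p)$ for $t\ge\theta$. Hence, uniformly in $u$,

$$W(\theta\mp\varepsilon)\ge J(u)\pm\varepsilon EG_\theta(u)-o(\varepsilon).$$

Pass to the limit along the maximizing sequence, and then let $\varepsilon\downarrow0$. Where $W'$ exists we obtain $\limsup_jEG_\theta\le-W'(\theta)\le\liminf_jEG_\theta$. ■

The EVPI *process* is covered too. Restart the problem at time $t$ from the state reached by a nonanticipative policy. Let $\sigma_t$ be the difference between the perfectly informed and nonanticipative optimal rewards, conditional on $\Sigma_t$. Applying the theorem under $P(\cdot|F)$, for $F\in\Sigma_t$, gives

$$E[1_F\sigma_t]=\int_t^T\lim_jE[1_FG_\theta(u^{\theta,j})]\,d\theta ,$$

where the sequences are now maximizing for the restarted problem. The formulas below localize in the same way.

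## 5. THE MARGINAL VALUE SUPERMARTINGALE

We now move all the arrival times at once. Decisions then change throughout $[0,T]$, and the argument of §4 no longer applies. In this section we assume:

**(S)** For each $t$, $H(t,\cdot,\cdot)$ is $C^2$, with second derivatives bounded by $\Gamma(1+|y|+|p|)^m$.

For the systems of §2 it suffices to check (S) in the original coordinates, since the transformation substitutes $(\psi_t(y),\nabla\psi_t(y)^{-\top}p)$ for $(y,p)$. For example, take drift $b_0(X)+B(X)a$ and reward $\ell_0(X)-c(a)$. Then (S) holds if $\eta\mapsto\max_a(\eta\cdot a-c(a))$ has a bounded continuous Hessian, as it does for an entropy cost on a simplex. No regularity in time is required.

For a policy for $r$, define

$$\kappa_s:=\int_0^1(1-\vartheta)\,H_{pp}\big(r(s),y_{r(s)},N_{s-}+\vartheta\Delta N_s-Q_{r(s)}\big)\,d\vartheta ,$$

$$\Lambda_s:=\int_{(0,s]}\kappa:d[N],\qquad \pi_s:=E[\Lambda_T-\Lambda_s\mid\Sigma_s].$$

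Here $[N]$ is the matrix quadratic variation and the colon is the trace product. The continuous part of $d\Lambda$ is $\frac12H_{pp}:d\langle N^c\rangle$. A jump contributes $H(p+\Delta N)-H(p)-H_p(p)\cdot\Delta N$, where $p$ is the price before the jump.

Since $H$ is convex in $p$, $\Lambda$ is increasing. Hence $\pi$ is a nonnegative supermartingale with $\pi_T=0$. We call it the *marginal value supermartingale*.

Let $\|r-r'\|\le\varepsilon\le1$. Put $\bar t=(t-\varepsilon)^+$, $\tau^-=\tau\wedge\tau'$ and $\tau^+=\tau\vee\tau'$. With $\tau=0$ on negative times, (2.1) gives

$$\tau(t-\varepsilon)\le\tau^-(t)\le\tau^+(t)\le\tau(t+\varepsilon).\tag{5.1}$$

The random function

$$\phi_t(\zeta):=H(t,y_{\bar t},\zeta-Q_{\bar t})$$

is therefore $\Sigma_{\tau^-(t)}$-measurable. Define

$$I:=E\int_0^T[\phi_t(N_{\tau'(t)})-\phi_t(N_{\tau(t)})]\,dt,\qquad \kappa(t,s):=\int_0^1(1-\vartheta)\nabla^2\phi_t(N_{s-}+\vartheta\Delta N_s)\,d\vartheta .$$

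For fixed $t$, apply Itô's formula to $\phi_t(N_s)$ on $[\tau^-(t),\tau^+(t)]$. The stochastic integral has mean zero, and the remaining term is $\int\kappa(t,s):d[N]_s$. By (2.1) and Fubini's theorem,

$$I=E\int_{(0,T]}\Big(\int_{r'(s)}^{r(s)}\kappa(t,s)\,dt\Big):d[N]_s .\tag{5.2}$$

**Lemma: 5.1.** *Assume (S). If $\|r-r'\|\le\varepsilon$ and $u$ is a policy for $r$ with $\|D(u)\|_8\le\varepsilon$, then*

$$V(r')\ge J(u)+I-o(\varepsilon),$$

*uniformly in $r$, $r'$ and $u$.*

■ Use the policy for $r'$ given by

$$u'_t:=\alpha(t,y_{\bar t},N_{\tau'(t)}-Q_{\bar t}).$$

All estimates below are uniform in $r,r',u$.

*Step 1: pointwise estimates.* For $a\in U$ let $F_a:=H(t,\cdot,\cdot)-h(t,\cdot,\cdot,a)\ge0$. This function and its second derivatives are bounded by $K$ within distance 1 of $\mathbb B$. Taylor's formula and nonnegativity give $|\nabla F_a|\le K\sqrt{F_a}$ on $\mathbb B$.

Now $F_{u_t}(y_t,p_t)=d_t$. Also $F_{u'_t}$ vanishes, together with its gradient, at a point within $K\varepsilon$ of $(y_t,p'_t)$. Since $\nabla F_a=(H_y-h_y,\ H_p-f)$, it follows that

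$$|w_t-\nabla\phi_t(N_{\tau'(t)})+\nabla\phi_t(N_{\tau(t)})|\le K(\varepsilon+\sqrt{d_t}),\tag{5.3}$$

$$|w_t|+|h_y(y,p,u')-h_y(y,p,u)|\le K(|z_t|+\varepsilon+\sqrt{d_t}),\tag{5.4}$$

$$h(y,p',u')-h(y,p,u)\ge H(y,p')-H(y,p)-K\varepsilon^2 .\tag{5.5}$$

The bound on the second derivatives of $H$ also gives

$$|H(y,p')-H(y,p)-\phi_t(N_{\tau'(t)})+\phi_t(N_{\tau(t)})|\le K\varepsilon|z_t| .\tag{5.6}$$

*Step 2: the price revisions have size $\sqrt\varepsilon$.* Fix $t_0\in[0,2\varepsilon)$ and put $t_j=t_0+2j\varepsilon$. By (5.1) the intervals $(\tau^-(t_j),\tau^+(t_j)]$ are disjoint. Burkholder's inequality therefore bounds $\sum_j|z_{t_j}|^2$ in every $L^k$. Integrating over $t_0$ shows that

$$S:=\varepsilon^{-1}\int_0^T|z_t|^2dt$$

is bounded in every $L^k$. By (3.1) and (5.4),

$$\|e\|\le K(\sqrt{\varepsilon S}+\varepsilon+D).$$

Thus $\|e\|/\sqrt\varepsilon$ is bounded in $L^6$.

*Step 3: their effects on the state cancel.* The matrix $A_t:=\nabla^2\phi_t(N_{\tau^-(t)})$ is $\Sigma_{\tau^-(t)}$-measurable. Hence the $A_{t_j}z_{t_j}$ are martingale differences, with square function at most $K(\sum_j|z_{t_j}|^2)^{1/2}$. The Burkholder–Davis–Gundy inequality and integration over $t_0$ give

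$$E\sup_t\Big|\int_0^tAz\Big|\le C\varepsilon .$$

Let $\mu_t\le K$ be the modulus of continuity of $H_{pp}(t,\cdot,\cdot)$ on $\mathbb B$. Separating the cases $|z_t|\le\varepsilon^{1/4}$ and $|z_t|>\varepsilon^{1/4}$, we get

$$|\nabla\phi_t(N_{\tau'(t)})-\nabla\phi_t(N_{\tau(t)})-A_tz_t|\le\mu_t(\varepsilon^{1/4})|z_t|+K\varepsilon^{-1/4}|z_t|^2 .$$

The time integral of the right side is at most

$$\Big(\varepsilon S\int_0^T\mu_t(\varepsilon^{1/4})^2dt\Big)^{1/2}+K\varepsilon^{3/4}S .$$

Its expectation is $o(\sqrt\varepsilon)$, by the Cauchy–Schwarz inequality and dominated convergence. With (5.3), this gives $E\sup_t|\int_0^tw|=o(\sqrt\varepsilon)$.

The factor $\exp(K'T)$ in (3.1) is a fixed finite random variable. Hence $\|e\|/\sqrt\varepsilon\to0$ in probability, uniformly. By Step 2 the convergence also holds in $L^4$.

*Step 4: conclusion.* By (5.4), Step 3 and Hölder's inequality,

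$$\mathcal R\le E\big[K\|e\|(\|e\|+\sqrt{\varepsilon S}+\varepsilon+D)\big]=o(\varepsilon).$$

By (5.5) and (5.6), the quantity (3.2) is at least $I-C\varepsilon^{3/2}$. Apply Lemma 3.1. ■

**Theorem: 5.2.** *Assume (A1), (A2) and (S).*

(a) *For all schedules, $|V(r)-V(r')|\le C\|r-r'\|$.*

(b) *Let $\theta\mapsto r_\theta$ be a path of schedules which is Lipschitz in the supremum norm. For a.e. $\theta$, every optimal policy for $r_\theta$ satisfies*

$$\frac d{d\theta}V(r_\theta)=-E\int_{(0,T]}\partial_\theta r_\theta(s)\,d\Lambda_s .$$

(c) *Suppose also that $H_{pp}$ is continuous in $(t,y,p)$, and let $r_\theta=(1-\theta)r_0+\theta r_1$. At each $\theta\in(0,1)$ where $V(r_\theta)$ is differentiable, the processes $\Lambda^j$ of every maximizing sequence satisfy*

$$\frac d{d\theta}V(r_\theta)=\lim_jE\int_{(0,T]}(r_0-r_1)\,d\Lambda^j .$$

■ (a) Formula (5.2) gives $|I|\le C\varepsilon$. Applying Lemmas 3.2 and 5.1 to a maximizing sequence gives $V(r')\ge V(r)-C\varepsilon$ for small $\varepsilon$. Now use symmetry and the convexity of the set of schedules.

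(b) The exceptional set must not depend on the policy, so we first construct a measure dominating all quadratic variations. Let $M^j$ be martingales whose terminal values are dense in the unit ball of $L^2$. On $\Omega\times(0,T]$ put

$$\nu:=\sum_j2^{-j}P(d\omega)\,d[M^j]_s(\omega).$$

For any measurable set $F$, the map $M\mapsto(E\int1_F\,d[M])^{1/2}$ is a seminorm bounded by $\|M_T\|_2$. If $\nu(F)=0$, it vanishes on a dense set and hence everywhere. Thus $P(d\omega)\,d\operatorname{tr}[N]_s\ll\nu$ for every price martingale $N$.

Call $(\theta,\omega,s)$ *good* if $\partial_\theta r_\theta(s)$ exists and either it is zero or $r_\theta(s)$ is a Lebesgue point of $t\mapsto H_{pp}(t,\cdot,\cdot)\in C(\mathbb B)$. A Lipschitz function has derivative zero almost everywhere on the inverse image of a null set. So for fixed $(\omega,s)$, almost every $\theta$ is good. By Fubini's theorem, for a.e. $\theta$ the triple is good for $\nu$-a.e. $(\omega,s)$.

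Fix such a $\theta$ at which $V(r_\theta)$ is differentiable, and let $u$ be optimal for $r=r_\theta$. Take $r'=r_{\theta+\eta}$ and $\varepsilon=L|\eta|$, where $L>0$ is a Lipschitz constant of the path. For $t$ between $r(s)$ and $r'(s)$,

$$|\kappa(t,s)-\kappa_s|\le\sup_{\mathbb B}|H_{pp}(t,\cdot)-H_{pp}(r(s),\cdot)|+\mu_{r(s)}(K\varepsilon).\tag{5.7}$$

At a good triple, therefore,

$$\frac1\eta\int_{r'(s)}^{r(s)}\kappa(t,s)\,dt\to-\partial_\theta r_\theta(s)\,\kappa_s\qquad(\eta\to0).$$

The left side is bounded by $LK$. Dominated convergence in (5.2), together with Lemmas 3.2 and 5.1, gives

$$V(r_{\theta+\eta})\ge V(r_\theta)-\eta\,E\int\partial_\theta r_\theta\,d\Lambda-o(|\eta|).$$

This holds for both signs of $\eta$, and so determines the derivative.

(c) The right side of (5.7) is now bounded by a random variable which does not depend on $s$, $t$ or the policy, and which tends to zero in $L^2$. Hence $I=\eta E\int(r_0-r_1)\,d\Lambda+o(|\eta|)$, uniformly over policies. Apply Lemmas 3.2 and 5.1 along the maximizing sequence with $\eta$ fixed. Then let $\eta\to0$ from each side. ■

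Thus $E\,d\Lambda_s$ is the value, per unit of time gained, of receiving the news dated $s$ earlier. The two paths $r_\delta(s)=(s-\delta)^+$ and $r_\theta(s)=(1-\theta)s$ give the following.

**Corollary: 5.3.** *Assume (A1), (A2) and (S). For a.e. $\delta$, every optimal policy with look-ahead $\delta$ has a supermartingale $\pi^\delta$ satisfying $v'(\delta)=E\pi^\delta_\delta$. If optimal policies exist for a.e. $\delta$, then*

$$\mathrm{EVPI}=\int_0^TE\pi^\delta_\delta\,d\delta .$$

*If $H_{pp}$ is continuous in $(t,y,p)$, then without any existence assumption*

$$\mathrm{EVPI}=\int_0^1\lim_j\int_0^TE\pi^{\theta,j}_s\,ds\;d\theta ,$$

*where the $\pi^{\theta,j}$ belong to any maximizing sequence for the schedule $(1-\theta)s$.*

Optimal policies exist, by weak compactness, if for instance $U$ is a convex subset of a Euclidean space, $f$ is affine in $(y,a)$, and $\ell$ and $g$ are concave.

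It remains to identify the integral in (1.1). For continuous prices the appropriate $\dot x$ is the symmetric difference quotient, as in Russo and Vallois (1993). In general the decision is averaged along the chord joining the old and new prices, in the manner of Marcus (1981).

**Proposition: 5.4.** *Assume (S), and let $u$ be optimal for look-ahead $\delta\in(0,T)$. Then*

$$\lim_{\varepsilon\downarrow0}E\int_0^T\rho_t\cdot\dot x^\varepsilon_t\,dt=E\pi_\delta$$

*in each of the following cases.*

(a) *$\delta$ lies outside a null set independent of $u$, and*

$$\dot x^\varepsilon_t:=\frac1\varepsilon\Big(\int_0^1H_p\big(t,y_t,p_t+\vartheta(N_{\tau(t+\varepsilon)}-N_{\tau(t)})\big)\,d\vartheta-x_t\Big).$$

(b) *$N$ is continuous, $H_{pp}$ is continuous in $(t,y,p)$, and $\dot x^\varepsilon_t:=(x_{t+\varepsilon}-x_{t-\varepsilon})/2\varepsilon$, with $x=0$ outside $[0,T]$.*

■ (a) Let $r'$ be look-ahead $\delta+\varepsilon$. Conditioning gives

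$$\varepsilon E[\rho_t\cdot\dot x^\varepsilon_t]=E[H(y_t,p'_t)-H(y_t,p_t)].$$

By (5.6) its time integral is $I+o(\varepsilon)$. The proof of Theorem 5.2(b) shows that $I/\varepsilon\to E\pi_\delta$.

(b) Let $r'$ be look-ahead $\delta-\varepsilon$. We have $E[\rho_t\cdot x_{t-\varepsilon}]=0$, and $x_t=\nabla\phi_t(N_{\tau(t)})$ up to $K\varepsilon$. Shifting time and conditioning give

$$2\varepsilon E\int_0^T\rho\cdot\dot x^\varepsilon dt=E\int_\varepsilon^Tz_t\cdot[\nabla\phi_t(N_{\tau'(t)})-\nabla\phi_t(N_{\tau(t)})]\,dt+o(\varepsilon).$$

Now $\sup_t\mu_t(\|z\|)\to0$ in $L^2$, and $S$ is bounded in $L^2$. The contribution of $[0,\varepsilon]$ is at most $\varepsilon E[K\|z\|^2]=o(\varepsilon)$. Taylor expansion therefore shows that both the right side and $-2I$ equal $E\int_0^T z_t\cdot A_tz_t\,dt+o(\varepsilon)$. Finally $-I/\varepsilon\to E[\Lambda_T-\Lambda_\delta]$ by (5.2) and (5.7). ■

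Under (S), and when optimal policies exist, the correct form of (1.1) is thus

$$\mathrm{EVPI}=\int_0^T\Big(E\int_0^T\rho^\delta_t\cdot\dot x^\delta_t\,dt\Big)d\delta ,$$

with the inner expectation understood as the limit in Proposition 5.4.

## 6. NONSMOOTH HAMILTONIANS AND THE ENERGY IDENTITY

Binding constraints and linear rewards generally violate (S). Smoothness in time can replace it.

**(T)** The derivative $f_y$ is bounded by a constant. Moreover $f=f^0+f^1$ and $\ell=\ell^0+\ell^1$, where $f^0,\ell^0$ do not depend on $a$. The terms $f^1,\ell^1$ satisfy (A1) and are $C^1$ in $(t,y)$, with time derivatives bounded by $\Gamma(1+|y|)^m$.

This covers $dX=(b_0(X)+Bu)\,dt+d\xi$ with reward $\ell_0(X)-c(u)$, for any progressive noise $\xi$, any compact $U$ and any continuous $c$.

Split $h=h^0+h^1$ accordingly, and put $H^1:=\max_ah^1$. Along $(t,y_t,p_t,u_t)$ define

$$\beta_t:=\partial_th^1+h^1_y\cdot f^0-h^0_y\cdot f^1,\qquad \mathcal E_t:=H^1(t,y_t,p_t)-\int_0^t\beta .$$

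For a deterministic problem, the *energy* $\mathcal E$ is constant along an optimal policy.

**Theorem: 6.1.** *Assume (A1), (A2) and (T). Then $v$ is Lipschitz. For every optimal policy with look-ahead $\delta>0$, $\mathcal E$ is a $(\Sigma_{\tau(t)})$-submartingale. For a.e. $\delta$, every such policy satisfies*

$$v'(\delta)=E[\mathcal E_T-\mathcal E_0].$$

*If optimal policies exist for a.e. $\delta$, the EVPI is the integral of this quantity over $[0,T]$.*

■ Let $u$ be a policy with look-ahead $\delta$, and put $k_t(a):=h^1(t,y_t,q_t,a)$. This is $K$-Lipschitz in $t$. For a.e. $t$ it is differentiable for all $a$ simultaneously, and the chain rule gives $E[\dot k_t(u_t)|\Sigma_{\tau(t)}]=\beta_t$. The quantity (3.3) is $E\int[k_t(u'_t)-k_t(u_t)]\,dt$.

For look-ahead $\delta+\varepsilon$, take $u'_t=u_{t+\varepsilon}$ up to time $T-\varepsilon$, and $u'_t=u_t$ afterwards. Then (3.3) equals

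$$E\int_\varepsilon^T(k_{t-\varepsilon}-k_t)(u_t)\,dt+E\int_{T-\varepsilon}^Tk_t(u_t)\,dt-E\int_0^\varepsilon k_t(u_t)\,dt .\tag{6.1}$$

For look-ahead $\delta-\varepsilon$, take $u'_t=\alpha(0,y_0,N_{\delta-\varepsilon})$ before time $\varepsilon$, and $u'_t=u_{t-\varepsilon}$ afterwards. Then (3.3) equals

$$E\int_0^{T-\varepsilon}(k_{t+\varepsilon}-k_t)(u_t)\,dt-E\int_{T-\varepsilon}^Tk_t(u_t)\,dt+E\int_0^\varepsilon k_t(u'_t)\,dt .\tag{6.2}$$

The same change of variables, applied to $f^1(t,y_t,\cdot)$, gives $\sup_t|\int_0^tw|\le K\varepsilon$. Since $f_y$ is bounded, (3.1) yields $\|e\|\le K\varepsilon$. Thus (6.1), (6.2) and $\mathcal R$ have modulus at most $C\varepsilon$ for all policies, and $v$ is Lipschitz. For a fixed policy, $z\to0$ and $u'\to u$ in Lebesgue measure on each path, so $\mathcal R=o(\varepsilon)$.

Now let $u$ be optimal and $\delta>0$. Write $H^1_t:=H^1(t,y_t,p_t)$. This process is right continuous, and it is continuous at $T$. By Lemma 3.2,

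$$H^1_t=E[k_t(u_t)|\Sigma_{\tau(t)}]\quad\text{for a.e. }t .$$

Exclude the countably many $\delta$ for which $\nu(\Omega\times\{\delta\})>0$, where $\nu$ is the measure constructed in the proof of Theorem 5.2. Then $N_{\delta-}=N_\delta=p_0$. After division by $\varepsilon$, (6.1) tends to $E[\mathcal E_T-\mathcal E_0]$ and (6.2) to its negative. Therefore

$$v(\delta\pm\varepsilon)\ge v(\delta)\pm\varepsilon E[\mathcal E_T-\mathcal E_0]-o(\varepsilon),$$

which identifies $v'(\delta)$ wherever it exists.

Finally, for any $\delta>0$, use the action $u_t$ at time $t+\varepsilon$. For a.e. $t$ this gives

$$E[H^1_{t+\varepsilon}-H^1_t\mid\Sigma_{\tau(t)}]\ge E[(k_{t+\varepsilon}-k_t)(u_t)\mid\Sigma_{\tau(t)}].$$

Let $t_1<t_2<T$ and $F\in\Sigma_{\tau(t_1)}$. Multiply by $1_F/\varepsilon$, take expectations and integrate over $[t_1,t_2]$. Letting $\varepsilon\downarrow0$ gives $E[1_F(\mathcal E_{t_2}-\mathcal E_{t_1})]\ge0$. Continuity extends this to $t_2=T$. ■

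If $f$ and $\ell$ do not depend on time, the identity reads $v'(\delta)=E[H(y_T,p_T)-H(y_0,p_0)]$. In Example 3.3 this is $1/(2(1+k\delta)^2)$, whose integral over $[0,1]$ is indeed $1/(2+2k)$.

## 7. POSSIBLE EXTENSIONS

Theorem 4.1 needs neither (S) nor (T), but some such hypothesis is needed for $v$ to be Lipschitz. Let $\xi$ be a Brownian motion, and take $U=[-1,1]$, $f=a$, $\ell=-a\xi_t$, $g=\xi_Ty$ and $y_0=0$. Then

$$v(\delta)=\int_0^TE|\xi_{(t+\delta)\wedge T}-\xi_t|\,dt,$$

which has infinite slope at zero. I have not found a formula for $v'$ when both hypotheses fail.

State constraints, controlled noise coefficients and the infinite horizon also lie outside the present results. So does delayed information, $r(s)>s$. In that case the Hamiltonian is itself unknown when the decision is taken, and its revisions would have to enter $\Lambda$ together with those of the price.
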